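# The price of knockoff filters on graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Rigollet showed that conditional independence knockoffs exist for every Gaussian tree model. We ask how many extra samples the knockoff filter needs on a given graph when both the knockoffs and the statistic are chosen optimally. We compute the minimax exponent of FDR + (1 − power) for block designs, in the limit of strong signals and many samples per variable. On every tree with an edge, the worst-case factor in sample size is exactly 5/4, whether or not the design is Gaussian. For Gaussian trees it is achieved by shrinking the conditional independence knockoff by 2/5; without shrinkage the factor is unbounded. On a general graph, the Gaussian answer is one quarter of a weighted Lovász number. For non-Gaussian designs, the fractional chromatic number is a second obstruction, even when the covariance matrix is nearly the identity.

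## 1. Introduction

Selecting variables with a guarantee on the false discovery rate (FDR) can take more data than selecting them without one. We measure this cost for the knockoff filter [BC15, CFJL18] in the linear model
$$\mathbf Y=\mathbf X\theta+\xi,\qquad \xi\sim\mathcal N(0,nI_n),$$
where $\mathbf X\in\mathbb R^{n\times p}$ has i.i.d. rows of known law and is independent of $\xi$. The scaling is that of Liu and Rigollet [LR19], so $\theta_j^2$ is the sample size times the usual squared effect size.

A *knockoff filter* at level $q\in(0,1)$ has three steps.

1. **Mechanism.** From $\mathbf X$ alone, generate $\tilde{\mathbf X}$ so that swapping the $j$th columns of $\mathbf X$ and $\tilde{\mathbf X}$ preserves the law of $[\mathbf X,\tilde{\mathbf X}]$, for every $j$.
2. **Scores.** Compute $\Delta=\Delta([\mathbf X,\tilde{\mathbf X}],\mathbf Y)\in\mathbb R^p$ such that this swap negates $\Delta_j$ and fixes the other scores.
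3. **Selection.** Select $\{j:\Delta_j\ge T\}$. Here $T$ is the least nonzero $t\in\{|\Delta_1|,\dots,|\Delta_p|\}$ with $1+\#\{j:\Delta_j\le -t\}\le q\,\#\{j:\Delta_j\ge t\}$, and $T=\infty$ if there is none.

Every such filter has $\mathsf{FDR}\le q$, but its power depends on the first two steps. Liu and Rigollet connected power to the conditional independence graph of the predictors. They proposed the *conditional independence knockoff* (CIK), in which $X_j$ and $\tilde X_j$ are independent given the other predictors, and proved that it exists for Gaussian trees. This suggests a question: *what does a given graph cost the best knockoff filter, and is CIK the best choice on a tree?*

**Our contribution.** We define the price of a family of filters through its error exponent and obtain three results.

- For each block design we determine the optimal price over all mechanisms and scores (Theorem 3). The lower bound allows non-Gaussian mechanisms that couple different observations, and it accounts for the data-driven threshold.
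- Over Gaussian models on a graph, the worst price is one quarter of a weighted Lovász number. A suitably shrunken CIK achieves it (Theorem 4).
- Without Gaussianity, the fractional chromatic number also appears (Theorem 7). The answer is exact on all graphs for conditionally symmetric designs, and on perfect graphs for arbitrary designs.

**Notation.** We write $[m]=\{1,\dots,m\}$, $e_j$ for the coordinate vectors, $X_{\neg j}$ for $X$ without its $j$th entry, $\mathrm Q$ for the standard Gaussian tail, and $\preceq$ for the Loewner order.

## 2. Existing work

If $X$ has covariance $\Sigma$, every knockoff satisfies $\operatorname{Cov}(X,\tilde X)=\Sigma-\operatorname{diag}(s)$ with $0\preceq\operatorname{diag}(s)\preceq2\Sigma$. For Gaussian $X$, every such $s$ is realized by a jointly Gaussian pair [CFJL18]. With $P=\Sigma^{-1}$, CIK is the choice $s_j=1/P_{jj}$. Under distributional limit assumptions, [LR19] characterizes consistency of a debiased Lasso filter by the diagonal of the precision matrix $\underline P$ of $(X,\tilde X)$.

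Spector and Janson [SJ20] showed that power is lost when predictors can be reconstructed using the knockoffs. Their MVR and ME mechanisms minimize $\operatorname{tr}\underline P$ and $\det\underline P$, respectively. Ke, Liu and Ma [KLM20] obtained sharp exponents for specific fixed-design filters with rare signals, on orthogonal and $2\times2$ block designs. They also rescale CIK when it is infeasible. Wang and Janson [WJ20] computed limiting power for specific scores, and Spector and Fithian [SF22] found asymptotically Bayes-optimal scores for a given mechanism. Li and Fithian [LF21] bounded the power of all fixed-design filters from above.

We know of no earlier exact efficiency for correlated model-X designs that is optimized over both mechanism and score, and of no earlier determination of the worst case on a graph.

Several of our tools are borrowed. The decomposition into $X+\tilde X$ and $X-\tilde X$ is used in [BC19, LF21]. Our lower bound is a quantitative extension of the swapping argument in [SJ20, Theorem 2.3]. Constructing knockoffs by freezing a separating set of vertices appears in [HJ19, BCJW19]. The graph parameter $\bar\vartheta$ comes from [Lov79, GLS86]. Our non-Gaussian example uses the Popescu–Rohrlich box [PR94].

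## 3. Overview of the main results

Let $\mu$ be a centered law on $\mathbb R^m$ with finite covariance $\Sigma$. We assume that no coordinate is a function of the others, and choose units so that
$$\mathbb E\operatorname{Var}(X_j\mid X_{\neg j})=1,\qquad j\in[m].\tag{1}$$
Then $u^\top\Sigma u\ge u_j^2$ for all $u$ and $j$, so $P=\Sigma^{-1}$ exists. For Gaussian $\mu$, condition (1) says that $P_{jj}=1$.

Each row of $\mathbf X$ consists of $N$ independent blocks of law $\mu$. Thus $p=Nm$, and we let $N\to\infty$ with $n/p\to\delta\in(2,\infty]$.

Fix $\alpha,q\in(0,1)$. Call $j$ *strong* if $|\theta_j|\ge a$, and let $\mathsf{PWR}$ be the expected fraction of strong variables that are selected. A discovery is false when $\theta_j=0$. The *risk* of a procedure is
$$\sup\{\mathsf{FDR}+1-\mathsf{PWR}:\ \theta\text{ has at least }\alpha p\text{ strong entries}\}.$$
The remaining entries of $\theta$ are unrestricted. For a family of procedures, which may depend on $a$ and $\mu$, let $R_N(a)$ be the infimum of the risk.

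**Definition 1 (Price).** The family has *price* $\pi\in(0,\infty]$ if, for every $\delta\in(2,\infty]$,
$$\frac{1-2/\delta}{8\pi}\le\liminf_{a\to\infty}\liminf_{N\to\infty}\frac{-\log R_N(a)}{a^2}\le\limsup_{a\to\infty}\limsup_{N\to\infty}\frac{-\log R_N(a)}{a^2}\le\frac1{8\pi}.\tag{2}$$

At $\delta=\infty$ the bounds agree, and the optimal risk is $\exp\{-(1+o(1))a^2/(8\pi)\}$ for finite $\pi$. Since $a^2$ is proportional to the sample size, prices compare the sample sizes needed for a given small risk.

Let $G$ be a graph on $[m]$. We say that $\mu$ is a *model on $G$* if the conditional law of each $X_j$ given $X_{\neg j}$ depends only on the neighbors of $j$. It is *conditionally symmetric* if these conditional laws are symmetric about their means.

Let $\omega(G)$ be the clique number. The fractional chromatic number $\chi_f(G)$ is the least $c$ such that some random independent set contains each vertex with probability at least $1/c$. For weights $w\ge0$, the Lovász number of the complement of $G$ is
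$$\bar\vartheta(G,w)=\max\sum_{k}w_k\langle c,g_k\rangle^2.\tag{3}$$
The maximum is over unit vectors $c,g_1,\dots,g_m$ with $g_j\perp g_k$ whenever $j\ne k$ are nonadjacent. Put
$$\bar\vartheta(G)=\bar\vartheta(G,\mathbf 1),\qquad\kappa(G)=\max_j\bar\vartheta(G,\mathbf 1+3e_j).$$

The table gives the price of the best filter, in the worst case over each class of models on $G$.

| Models on $G$ | General $G$ | Perfect $G$ | Tree with an edge |
|---|---|---|---|
| Gaussian | $\kappa/4$ | $(\omega+3)/4$ | $5/4$ |
| Conditionally symmetric | $\max(\kappa,\chi_f)/4$ | $(\omega+3)/4$ | $5/4$ |
| Arbitrary | between $\max(\kappa,\chi_f,2\omega)/4$ and $\max(\kappa,2\chi_f)/4$ | $\max(\omega+3,2\omega)/4$ | $5/4$ |

Two gaps remain: the factor $1-2/\delta$ in (2) at finite $\delta$, and a factor of at most two in the last row. Adaptive variants that reorder variables after revealing some signs [RC23] are not covered by our lower bound.

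## 4. Baseline: least squares with a fixed threshold

The constant 8 in Definition 1 is chosen so that unrestricted selection has price one.

**Proposition 2.** *Suppose that $P_{jj}=1$ for all $j$, as holds for Gaussian $\mu$. The family of all selection procedures has price $1$. This price is attained by selecting the least squares coefficients of magnitude at least $a/2$.*

## 5. Results for general knockoff mechanisms

For a knockoff $\tilde X$ of $X\sim\mu$, set
$$M=\frac{X+\tilde X}2,\qquad D=\frac{X-\tilde X}2,\qquad x_j=\mathbb E D_j^2=\frac{s_j}2.$$
Swapping coordinate $j$ negates $D_j$ and fixes the rest of $(M,D)$. Hence
$$\operatorname{Cov}(M,D)=0,\qquad \operatorname{Cov}(D)=\operatorname{diag}(x),\qquad\operatorname{Cov}(M)=\Sigma-\operatorname{diag}(x).\tag{4}$$
Define
$$y_j=\min_{w:\,w_j=1}w^\top(\Sigma-\operatorname{diag}(x))w,\qquad \pi(x)=\max_j\max\Big\{\frac1{4x_j},\frac1{x_j+y_j},\frac1{4y_j}\Big\}.$$
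Let $r(\mu)$ be the supremum of $\min_jx_j$ over all knockoffs of $\mu$. Finally, put
$$W_j=I+3e_je_j^\top,\qquad\kappa(P)=\max_j\lambda_{\max}(W_j^{1/2}PW_j^{1/2}).$$

**Theorem 3.**

1. *Apply a given knockoff of $\mu$ independently to every block of every row. The filters with this mechanism and arbitrary scores have price $\pi(x)$.*
2. *The family of all knockoff filters has price*
$$\pi^*(\mu)=\tfrac14\max\{\kappa(P),\,1/r(\mu)\}.$$
3. *For Gaussian $\mu$, we have $\pi^*(\mu)=\kappa(P)/4$. It is attained by multiplying the CIK vector $s$ by $2/\kappa(P)$.*

The three terms of $\pi(x)$ correspond to three errors. The first is confusing a variable with its knockoff, as in [LF21]. The third is the reconstruction effect of [SJ20]. The middle term is confusing a strong variable with a null one. This is easier to do than at baseline, because the score of $j$ cannot use which member of any other pair is real. Requiring the first two terms to be at most $1/(4t)$ gives $x_k\ge t$ for all $k$ and $x_j+y_j\ge4t$, which explains the weight $1+3$ in $W_j$.

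By (4), $\underline P_{jj}=(1/x_j+1/y_j)/4$ when $\underline P$ exists. Therefore $\pi(x)$ lies between $\frac12\max_j\underline P_{jj}$ and $\max_j\underline P_{jj}$. The diagonal entries singled out in [LR19] thus determine the price within a factor of two.

## 6. Conditional independence knockoffs and the price of a graph

**Theorem 4.** *The supremum of $\pi^*(\mu)$ over Gaussian models on $G$ is $\kappa(G)/4$. For each such model, the choice*
$$s_j=\frac{2}{\kappa(G)P_{jj}}$$
*is valid and has price at most $\kappa(G)/4$. Moreover,*
$$\max\{\omega(G)+3,\ \bar\vartheta(G)\}\le\kappa(G)\le\bar\vartheta(G)+3\le\chi_f(G)+3.\tag{5}$$

A bipartite graph with an edge has $\omega=\chi_f=2$, so $\kappa=5$. This gives the price $5/4$ and the shrinkage factor $2/5$. The guarantee does not need a block structure.

**Proposition 5.** *Let the rows of $\mathbf X$ follow any sequence of centered Gaussian laws on $\mathbb R^p$ with $P_{jj}=1$, whose graphs satisfy $\bar\vartheta(G_p)\le c$. With $s_j=2/(c+3)$, there are scores whose risk satisfies the first inequality in (2) as $p\to\infty$, with $\pi=(c+3)/4$.*

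Unshrunken CIK can be much more expensive.

**Proposition 6.** *CIK exists for all Gaussian models on $G$ if and only if $G$ is bipartite. In that case its price is*
$$\frac{2\nu-1}{\min(\nu,2)},\qquad\text{where }\nu=\max_jP_{jj}\Sigma_{jj}.$$

For non-Gaussian models the term $1/r(\mu)$ can dominate, and the covariance matrix does not determine it.

**Theorem 7.** *The supremum of $\pi^*(\mu)$ over conditionally symmetric models on $G$ is*
$$\tfrac14\max\{\kappa(G),\chi_f(G)\}.$$
*There are such models with $\Sigma$ arbitrarily close to $I$ and $1/r(\mu)$ arbitrarily close to $\chi_f(G)$. Over all models on $G$,*
$$\tfrac14\max\{\kappa(G),\chi_f(G),2\omega(G)\}\le\sup_\mu\pi^*(\mu)\le\tfrac14\max\{\kappa(G),2\chi_f(G)\}.$$

Perfect graphs have $\chi_f=\omega$, so Theorems 4 and 7 give the table in Section 3.

The proof also shows that a non-Gaussian model on a single edge may have no CIK. The shrunken version does extend to every model on a bipartite graph. Choose one side by a fair coin, and redraw each variable on that side from its conditional law, independently with probability $4/5$. Copy all other variables. This knockoff has $x_j=1/5$ and price at most $5/4$.

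## 7. Examples

**One edge.** Let $\mu$ be Gaussian with $m=2$ and $P_{12}=\rho$. Theorem 3 gives
$$\pi^*(\mu)=\frac{5+\sqrt{9+16\rho^2}}8.$$
As $\rho\to1$ with $x_1=x_2=x<1/2$, we have $y_j\to1-2x$. In this limit MVR minimizes $1/x+1/(1-2x)$, and ME maximizes $x^2(1-2x)$. The limiting values are as follows.

| Mechanism | CIK | ME | MVR | Optimal |
|---|---|---|---|---|
| $x$ | $1/2$ | $1/3$ | $1-1/\sqrt2$ | $1/5$ |
| Price | $\infty$ | $3/2$ | $\sqrt2$ | $5/4$ |

**A binary tree.** Take as a block the Gaussian binary tree of [LR19], with correlation $1/2$ along each edge. A vertex of degree $d$ has $P_{jj}\Sigma_{jj}=1+d/3$, so $\nu=2$. CIK has price $3/2$, and shrinking it lowers the price to at most $5/4$.

**Dense and locally tree-like graphs.** Complete bipartite graphs cost $5/4$. For a $d$-regular graph with adjacency matrix $A$, using the Gram matrix $I+A/|\lambda_{\min}(A)|$ in (3) gives $\bar\vartheta\ge1+d/|\lambda_{\min}(A)|$. The non-bipartite Ramanujan graphs of [LPS88] have arbitrarily large girth and $|\lambda_{\min}(A)|\le2\sqrt{d-1}$. They therefore cost at least $\sqrt d/8$, although they look like trees locally.

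**Random graphs.** A uniformly random graph on $m$ vertices has, with high probability, $\bar\vartheta=\Theta(\sqrt m)$ [Juh82] and independence number $O(\log m)$. Its worst-case price is thus $\Theta(\sqrt m)$ for Gaussian models and $\Omega(m/\log m)$ for conditionally symmetric ones.

## Appendix A. Proof of Theorem 3

### A.1. Lower bound on the risk

Fix any filter, with risk $R$. Let $B$ be a set of $N'=N-\lceil\alpha N\rceil$ blocks. Choose a row and a block in $B$ uniformly at random, and let $(X,\tilde X)$ be the corresponding entries of $[\mathbf X,\tilde{\mathbf X}]$. This is a knockoff pair for $\mu$. Let $x,y$ be its parameters. For $S\subseteq[m]$, write $X^S$ for $X$ with the entries in $S$ replaced by those of $\tilde X$. Let $h$ denote binary entropy in bits.

**Lemma 8.** *Let $j\in[m]$, $S\subseteq[m]$ and $u^0,u^1\in\mathbb R^m$ with $|u^1_j|\ge a$. Suppose that either (i) $j\notin S$ and $u^0_j=0$, or (ii) $j\in S$ and $|u^0_j|\ge a$. Put*
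$$d^2=\mathbb E\big(\langle X,u^1\rangle-\langle X^S,u^0\rangle\big)^2.$$
*Then some $\epsilon\in[0,1]$ with $\epsilon\le pR/N'$ satisfies*
$$h(\epsilon)\ge2\mathrm Q(d/2)-\frac{\log_2(p+1)}{N'}.$$

*Proof.* Draw $Z=[\mathbf X,\tilde{\mathbf X}]$ and independent fair bits $\sigma=(\sigma_b)_{b\in B}$. Writing $\mathbf X_b$ for the columns of block $b$, set
$$\mathbf Y=\sum_{b\notin B}a\mathbf X_b\mathbf 1+\sum_{b\in B}\big(\sigma_b\mathbf X_bu^1+(1-\sigma_b)\mathbf X_b^Su^0\big)+\xi.$$
Obtain $Z^\sigma$ from $Z$ by swapping the coordinates $S$ in every block with $\sigma_b=0$. Given $\sigma$, exchangeability shows that $(Z^\sigma,\mathbf Y)$ follows the linear model. Its parameter equals $u^{\sigma_b}$ on each block $b\in B$ and $a\mathbf1$ elsewhere, so it has at least $\alpha p$ strong entries.

Run the filter on $(Z^\sigma,\mathbf Y)$, obtaining scores $\Delta^\sigma$ and threshold $T$. Put $\Delta=\Delta(Z,\mathbf Y)$, and estimate $\sigma_b$ by $\hat\sigma_b=1\{\Delta_{b,j}\ge T\}$. Every estimation error is an error of the filter:

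- If $\sigma_b=1$, then $\Delta_{b,j}=\Delta^\sigma_{b,j}$, and an error means that a strong variable is missed.
- If $\sigma_b=0$ in case (i), then $\Delta_{b,j}=\Delta^\sigma_{b,j}$, and an error is a false discovery.
- If $\sigma_b=0$ in case (ii), then $\Delta_{b,j}=-\Delta^\sigma_{b,j}$. An error forces $\Delta^\sigma_{b,j}<0$, so a strong variable is missed.

Both denominators in the risk are at most $p$. Hence $\epsilon=\frac1{N'}\sum_b\mathbb P(\hat\sigma_b\ne\sigma_b)$ is at most $pR/N'$.

The vectors $\Delta$ and $\Delta^\sigma$ have the same absolute values, so $T$ has at most $p+1$ possible values given $(Z,\mathbf Y)$. Fano's inequality and the chain rule give
$$N'h(\epsilon)+\log_2(p+1)\ge H(\sigma\mid Z,\mathbf Y)\ge\sum_{b\in B}H(\sigma_b\mid Z,\mathbf Y,\sigma_{\neg b}).$$
Since $h(u)\ge2\min(u,1-u)$, the $b$th term is at least twice the Bayes error for $\sigma_b$ given $(Z,\mathbf Y,\sigma_{\neg b})$. That error is $\mathbb E\,\mathrm Q(d_b/2)$, where $d_b^2=\|\mathbf X_bu^1-\mathbf X_b^Su^0\|^2/n$. The average of $\mathbb Ed_b^2$ over $B$ is $d^2$, and $u\mapsto\mathrm Q(\sqrt u/2)$ is convex. Jensen's inequality finishes the proof. ∎

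By (4),
$$d^2=(u^1-u^0)^\top(\Sigma-\operatorname{diag}(x))(u^1-u^0)+\sum_{k\notin S}x_k(u^1_k-u^0_k)^2+\sum_{k\in S}x_k(u^1_k+u^0_k)^2.$$
Let $w$ attain the minimum defining $y_j$. Each row below satisfies the assumptions of Lemma 8.

| $S$ | $u^1$ | $u^0$ | $d^2$ |
|---|---|---|---|
| $\{j\}$ | $ae_j$ | $ae_j$ | $4a^2x_j$ |
| $[m]\setminus\{j\}$ | $a(e_j+w)/2$ | $a(e_j-w)/2$ | $a^2(x_j+y_j)$ |
| $[m]$ | $aw$ | $-aw$ | $4a^2y_j$ |

The best choice of row and of $j$ gives $d^2=a^2/\pi(x)$.

For each $\eta\in(0,1)$, we have $h(\epsilon)\le C_\eta\epsilon^{1-\eta}$ on $[0,1]$. Also $p/N'\to m/(1-\alpha)$. If every filter in a family has $\pi(x)\ge\pi$, it follows that
$$\liminf_{N\to\infty}R_N(a)\ge c_{\eta,m,\alpha}\,\mathrm Q\Big(\frac a{2\sqrt\pi}\Big)^{1/(1-\eta)}$$
with $c_{\eta,m,\alpha}>0$. Letting $a\to\infty$ and then $\eta\to0$ proves the last inequality in (2).

### A.2. A matching filter

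Fix a knockoff with $\pi=\pi(x)<\infty$; when $\pi=\infty$, the first inequality in (2) is trivial. Apply it independently to every block of every row, and extend $x_j,y_j$ periodically to $j\in[p]$. Let $\mathbf M_j,\mathbf D_j$ be the columns of $(\mathbf X\pm\tilde{\mathbf X})/2$. Let $\Pi_j$ project onto the orthogonal complement of all $\mathbf M_k,\mathbf D_k$ with $k\ne j$. Define
$$\Gamma_j=\tfrac1n[\mathbf M_j,\mathbf D_j]^\top\Pi_j[\mathbf M_j,\mathbf D_j],\qquad\binom{U_j}{V_j}=\tfrac1n\Gamma_j^{-1}[\mathbf M_j,\mathbf D_j]^\top\Pi_j\mathbf Y,$$
with $U_j=V_j=0$ if $\Gamma_j$ is singular. Swapping pair $j$ negates $V_j$ and fixes all other $U_k$ and $V_k$. Thus
$$\Delta_j=\operatorname{sign}(U_jV_j)\cdot1\big\{y_j|U_j|+x_j|V_j|\ge(x_j+y_j)a/2\big\}$$
is a valid score. Given $Z=[\mathbf X,\tilde{\mathbf X}]$ with $\Gamma_j$ invertible, $(U_j,V_j)$ is Gaussian with mean $(\theta_j,\theta_j)$ and covariance $\Gamma_j^{-1}$.

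Fix $0<\gamma<1-2/\delta$. Call $j$ *good* if $\Gamma_j\succeq\gamma\operatorname{diag}(y_j,x_j)$. Let $C$ be the covariance matrix, given $Z$, of $(U_j-V_j)_{j\text{ good}}$. We need two properties:
$$\mathbb E\#\{j\text{ not good}\}=o(p),\qquad\|C\|_F=o_{\mathbb P}(p).\tag{6}$$

**Proof of (6).** Suppose $z\in\mathbb R^n$ has i.i.d. centered entries of a fixed law with variance $v$, and $\Pi$ is an independent orthogonal projection. Then
$$z^\top\Pi z=v\operatorname{tr}\Pi+o_{\mathbb P}(n).\tag{7}$$
Indeed, the off-diagonal part has second moment at most $2v^2n$. The sum $\sum_i\Pi_{ii}(z_i^2-v)$ is $o(n)$ in $L^1$ by truncation, since $0\le\Pi_{ii}\le1$.

Let $K$ consist of one or two blocks, and let $Z_K$ collect the columns $\mathbf M_k,\mathbf D_k$ for $k\in K$. Its rows have covariance $\Gamma_K$, which is positive definite because all $x_k,y_k>0$. The projection $\Pi$ off all remaining columns is independent of $Z_K$ and has rank $\ell\in[n-2p,n]$. By (7) and polarization,
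$$Z_K^\top\Pi Z_K/n=(\ell/n)\Gamma_K+o_{\mathbb P}(1).$$
When this matrix is invertible, the Frisch–Waugh–Lovell identity shows that its inverse is the conditional covariance of $(U_k,V_k)_{k\in K}$.

By (4), we obtain $\Gamma_j^{-1}=(n/\ell)\operatorname{diag}(1/y_j,1/x_j)+o_{\mathbb P}(1)$. Conditional covariances between distinct blocks are $o_{\mathbb P}(1)$. The blocks are exchangeable, and the entries of $C$ are bounded by $\max_j(1/x_j+1/y_j)/\gamma\le8\pi/\gamma$. Bounded convergence now gives (6).

**Errors of individual scores.** Put $\zeta=\frac a2\sqrt{\gamma/\pi}$, condition on $Z$, and let $j$ be good. The variances of $U_j$, $V_j$ and $\pm y_jU_j\pm x_jV_j$ are at most $1/(\gamma y_j)$, $1/(\gamma x_j)$ and $(x_j+y_j)/\gamma$, respectively.

If $\theta_j=0$, a union bound over the four signs gives $\mathbb P(\Delta_j\neq0\mid Z)\le4\mathrm Q(\zeta)$.

If $\theta_j\ge a$, then $\Delta_j\ne1$ requires $U_j\le0$, or $V_j\le0$, or $y_jU_j+x_jV_j<(x_j+y_j)a/2$. By the definition of $\pi(x)$, each event has probability at most $\mathrm Q(\zeta)$. The case $\theta_j\le-a$ is symmetric.

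Let $p_1\ge\alpha p$ count the strong variables. Let $F$ count the nulls with $\Delta_j=1$, and let $L$ count the strong variables with $\Delta_j\ne1$. Uniformly in $\theta$,
$$\mathbb EF\le4p\,\mathrm Q(\zeta)+o(p),\qquad\mathbb EL\le3p_1\mathrm Q(\zeta)+o(p).$$

**The threshold.** If $\Delta_j=-1$, then $|U_j-V_j|=|U_j|+|V_j|\ge a/2$. Therefore
$$\#\{j:\Delta_j=-1\}\le\#\{j\text{ not good}\}+\frac4{a^2}\sum_{j\text{ good}}(U_j-V_j)^2.$$
The right side does not depend on $\theta$. Given $Z$, the sum has mean at most $8\pi p/\gamma$ and variance $2\|C\|_F^2$. If $a^2>64\pi/(\gamma q\alpha)$, then (6) and Chebyshev's inequality give
$$1+\#\{j:\Delta_j=-1\}\le q\alpha p/2$$
with probability tending to one, uniformly in $\theta$.

On this event, if also $L\le p_1/2$, the filter selects exactly $\{j:\Delta_j=1\}$. Its false discovery proportion and missed proportion then add up to at most $(2F+L)/p_1$. In all cases they add up to at most 2, and $\mathbb P(L>p_1/2)\le2\mathbb EL/p_1$. Hence
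$$\mathsf{FDR}+1-\mathsf{PWR}\le\frac{2\mathbb EF+5\mathbb EL}{p_1}+o(1)\le\Big(\frac8\alpha+15\Big)\mathrm Q(\zeta)+o(1).\tag{8}$$
Letting $N\to\infty$, then $a\to\infty$, then $\gamma\uparrow1-2/\delta$ proves the first inequality in (2). With A.1, this proves part 1. It also shows that the family of all filters has price $\inf\pi(x)$, the infimum being over all knockoffs of $\mu$.

### A.3. Optimizing the knockoff

Suppose $t=1/(4\pi(x))>0$. Then $x_k\ge t$ for all $k$, so $t\le r(\mu)$. Moreover $x_j+y_j\ge4t$, and the definition of $y_j$ gives
$$\Sigma\succeq\operatorname{diag}(x)+y_je_je_j^\top\succeq tW_j\qquad\text{for every }j.$$
The inequalities $\Sigma\succeq tW_j$ for all $j$ are equivalent to $t\le1/\kappa(P)$. Thus $\pi(x)\ge\pi^*(\mu)$.

Conversely, suppose that $0<t\le1/\kappa(P)$ and some knockoff has $\min_jx_j\ge t$. Independently for each $j$, keep $\tilde X_j$ with probability $t/x_j$ and otherwise replace it by $X_j$. Given the set of replaced coordinates, the new pair is invariant under every swap. It is therefore a knockoff, and it has $x=t\mathbf1$. Since $\Sigma-tI\succeq3te_je_j^\top$, it also has $y_j\ge3t$. Its price is $1/(4t)$, which proves part 2.

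For Gaussian $\mu$, the choice $x=\mathbf1/\kappa(P)$ is feasible because $\Sigma\succeq W_j/\kappa(P)\succeq I/\kappa(P)$. This proves part 3. ∎

## Appendix B. Proof of Proposition 2

For the lower bound, repeat the proof of Lemma 8 with $S=\emptyset$, $u^0=0$ and $u^1=aPe_j$. Take $\hat\sigma_b$ to be the procedure's decision on coordinate $(b,j)$. No swap occurs, so no symmetry of the procedure is needed. Here $d^2=a^2$, and the end of A.1 applies with $\pi=1$.

For the upper bound, apply (7) to the columns of $\mathbf X$ alone. Each least squares coefficient has conditional variance at most $1/\gamma$ with probability tending to one. Thresholding at $a/2$ then misclassifies a given null or strong variable with probability at most $2\mathrm Q(a\sqrt\gamma/2)+o(1)$. The counting argument for (8) completes the proof. ∎

## Appendix C. Proofs in Section 6

**Lemma 9.** *Every model on $G$ that satisfies (1) has $\Sigma\succeq\operatorname{diag}(w)/\bar\vartheta(G,w)$ for all positive weights $w$. In particular, $\kappa(P)\le\kappa(G)$.*

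*Proof.* The residuals $g_j=X_j-\mathbb E[X_j\mid X_{\neg j}]$ are unit vectors in $L^2$, and $g_j$ is orthogonal to every square-integrable function of $X_{\neg j}$. If $k\ne j$ is not adjacent to $j$, then $g_k$ is such a function, so $g_j\perp g_k$. Also $\mathbb E[X_kg_j]=1\{k=j\}$. Applying (3) to the normalization of $\langle u,X\rangle$ gives $\sum_jw_ju_j^2\le\bar\vartheta(G,w)\,u^\top\Sigma u$. ∎

**Proof of Theorem 4.** Lemma 9 and A.3 show that $x=\mathbf1/\kappa(G)$ is feasible and has price at most $\kappa(G)/4$.

For the converse, let $P_0$ be the Gram matrix of vectors $g_k$ attaining $\kappa(G)$ in (3), for a maximizing vertex $j$. The matrices $W_j^{1/2}P_0W_j^{1/2}$ and $\sum_kg_kg_k^\top+3g_jg_j^\top$ have the same largest eigenvalue, namely $\kappa(G)$. For $0<\epsilon<1$, the matrix $(1-\epsilon)P_0+\epsilon I$ is positive definite, has unit diagonal, and vanishes on non-edges. It is thus the precision matrix of a Gaussian model on $G$. By Theorem 3, the optimal price of this model tends to $\kappa(G)/4$ as $\epsilon\to0$.

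It remains to prove (5). Taking $g_k=c$ on a largest clique, and the other $g_k$ orthonormal and orthogonal to $c$, gives $\kappa\ge\omega+3$. The bounds $\bar\vartheta\le\kappa\le\bar\vartheta+3$ are immediate from (3). Finally, let $J$ be a random independent set attaining $\chi_f$. Bessel's inequality gives
$$\frac1{\chi_f}\sum_k\langle c,g_k\rangle^2\le\mathbb E\sum_{k\in J}\langle c,g_k\rangle^2\le1,$$
so $\bar\vartheta\le\chi_f$. ∎

**Proof of Proposition 5.** Use jointly Gaussian knockoffs with $x_j=t=1/(c+3)$. Lemma 9 and (5) give $\Sigma\succeq I/c$ and $y_j\ge3t$, so $\pi(x)=(c+3)/4$. The block structure entered A.2 only through (6), which we now verify directly.

The matrix $n\Gamma_j$ is Wishart with $n-2p+2$ degrees of freedom and scale $\operatorname{diag}(y_j,x_j)$. This gives the first part of (6).

The covariance of $(M,D)$ is at least $\min(t,1/c-t)I$. The least singular value of an $n\times2p$ standard Gaussian matrix is at least $\sqrt n-\sqrt{2p}-u$ with probability at least $1-e^{-u^2/2}$ [DS01]. Hence $\|C\|_{\rm op}=O_{\mathbb P}(1)$ and $\|C\|_F=O_{\mathbb P}(\sqrt p)$. ∎

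**Proof of Proposition 6.** Under (1), CIK has $x=\frac12\mathbf1$, and it exists exactly when $P\preceq2I$.

Suppose $G$ contains an odd cycle, with adjacency matrix $A$. Then $\lambda_{\min}(A)>-2$ and $\lambda_{\max}(A)=2$. For $\beta$ slightly larger than $1/2$, the matrix $P=I+\beta A$ is positive definite and violates $P\preceq2I$.

If $G$ is bipartite, let $E$ be the diagonal sign matrix of a bipartition. Then $2I-P=EPE\succ0$, so CIK exists, and
$$(\Sigma-I/2)^{-1}=4(2I-P)^{-1}-2I=4E\Sigma E-2I.$$
Thus $y_j=1/(4\Sigma_{jj}-2)$. The three terms in $\pi(x)$ are
$$\frac12,\qquad\frac{2\Sigma_{jj}-1}{\Sigma_{jj}},\qquad\frac{2\Sigma_{jj}-1}2.$$
The last two increase with $\Sigma_{jj}\ge1$, and the second is at least 1. The formula follows. ∎

**Proof of Theorem 7.**

*Upper bounds.* Let $J$ be an independent set. For $j\in J$, the law of $X_j$ given $X_{\neg j}$ depends only on $X_{J^c}$. The variables $(X_j)_{j\in J}$ are therefore independent given $X_{J^c}$. Redrawing them independently from their conditional laws, and copying the others, gives a knockoff with $x_j=\frac12\cdot1\{j\in J\}$.

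Under conditional symmetry we may instead put $\tilde X_j=2\mathbb E[X_j\mid X_{\neg j}]-X_j$ for $j\in J$. The pairs $(X_j,\tilde X_j)$, $j\in J$, are again independent and exchangeable given $X_{J^c}$. Now $x_j=1\{j\in J\}$.

Choosing $J$ at random, independently of $X$, gives $r(\mu)\ge1/(2\chi_f)$ in general and $r(\mu)\ge1/\chi_f$ under symmetry. Lemma 9 and Theorem 3 yield both upper bounds.

*The term $\kappa$.* Gaussian models are conditionally symmetric, so this lower bound follows from Theorem 4.

*The term $\chi_f$.* Give each vertex an independent fair bit $t_j$. Given these bits, independently for each edge $\{j,k\}$, draw bits $(z_{jk},z_{kj})$ uniformly subject to
$$z_{jk}+z_{kj}=t_jt_k\pmod2.\tag{9}$$
For $0<\epsilon<1$, put
$$X_j=(-1)^{t_j}+\epsilon\sum_{k\sim j}3^{-k}(-1)^{z_{jk}}.$$
This variable is centered, and its value determines all the bits in its definition.

Given $X_{\neg j}$, the bit $t_j$ is fair and (9) determines every $z_{jk}$ from it. So $X_j$ is conditionally uniform on two points that depend only on its neighbors. The law of $X$ is thus a conditionally symmetric model on $G$. The distance between the two points lies in $[2-\epsilon,2+\epsilon]$, whence
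$$v_j:=\mathbb E\operatorname{Var}(X_j\mid X_{\neg j})\ge(2-\epsilon)^2/4.$$

Let $\tilde X$ be any knockoff. Almost surely, all the vectors $X^S$ lie in the support of $X$. For an edge $\{j,k\}$, add the four equations (9) obtained from $S\subseteq\{j,k\}$. Each $z$-bit appears twice and cancels, leaving
$$(t_j+\tilde t_j)(t_k+\tilde t_k)=0\pmod2.$$
Hence $J=\{j:t_j\ne\tilde t_j\}$ is almost surely an independent set. By the definition of $\chi_f$, some vertex has $\mathbb P(j\in J)\le1/\chi_f$.

Comparing $X$ with $X^{\{j\}}$ shows that $|X_j-\tilde X_j|\le(2+\epsilon)1\{j\in J\}$. After dividing each $X_j$ by $\sqrt{v_j}$ to meet (1), we obtain
$$\frac1{\chi_f}\le r(\mu)\le\Big(\frac{2+\epsilon}{2-\epsilon}\Big)^2\frac1{\chi_f}.$$
As $\epsilon\to0$, we have $1/r(\mu)\to\chi_f$ and $\Sigma\to I$. This proves both claims about conditionally symmetric models.

*The term $2\omega$.* Let $K$ be a largest clique. Let $X_K=0$ with probability $\epsilon$, and let $X_K=e_j$ with probability $\eta=(1-\epsilon)/\omega$ for each $j\in K$. Take the other coordinates to be independent random signs. This is a model on $G$ with $v_j=\epsilon\eta/(\epsilon+\eta)$ for $j\in K$.

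A knockoff cannot have $X_K=e_j$ and $\tilde X_K=e_k$ with $j\ne k$, because swapping $k$ would produce $e_j+e_k$. So if $X_K\ne\tilde X_K$, one of them is zero, and $\mathbb E\|X_K-\tilde X_K\|^2\le2\epsilon$. After centering and rescaling,
$$\sum_{j\in K}x_j\le\frac{\epsilon+\eta}{2\eta}\longrightarrow\frac12\qquad(\epsilon\to0).$$
Thus $\liminf_{\epsilon\to0}1/r(\mu)\ge2\omega$, which completes the proof. Since a CIK would have $x_j=1/2$ for every $j$, the case $\omega=2$ also gives a model on one edge with no CIK. ∎
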